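# A SHORT PROOF OF THE ORACLE EFFICIENCY OF THE BRIDGE ESTIMATOR IN RANDOM AND FIXED EFFECTS PANEL DATA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the oracle theorem of Kock (2013) for the Bridge estimator with exponent $0<\gamma<1$ in linear panel data models with a nonsingular random design of growing dimension. Under Kock's conditions on the design, the coefficients and the penalty, the irrelevant variables are removed with probability tending to one, and the remaining estimates are asymptotically equivalent to least squares in the true model. Both facts follow from consistency and the first order conditions, without a preliminary rate of convergence. Asymptotic normality follows under his further conditions: a fixed number of relevant variables, uniform integrability and a variance bound.

A scalar inequality from the proof also gives selection consistency of the Marginal Bridge estimator under partial orthogonality and rate conditions, when the transformed errors are Gaussian and independent of the covariates.

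*Key words:* Bridge estimator, oracle property, panel data, partitioned regression, variable selection.

*JEL codes:* C13, C23.

## 1. Introduction

A regression often contains many candidate variables of which only a few matter. An estimator is oracle efficient if it discards the others and estimates the remaining coefficients as precisely as least squares would in the true model. Knight and Fu (2000) studied the Bridge estimator from this angle in fixed dimension, and Huang et al. (2008) proved its oracle efficiency for a growing number of fixed, standardized covariates. Kock (2013, Theorem 2) extended the result to panel data with random covariates that need not be standardized. The present paper gives a simpler proof of that theorem, with no added assumption.

Kock's proof, which follows Huang et al. (2008), has four stages. It establishes consistency, and then obtains a rate by cutting the parameter space into dyadic shells and applying a maximal inequality on each. It next compares values of the objective function on a ball whose radius is that rate. Finally, it turns to the first order conditions to find the limit law.

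We remove the two middle stages. The first order conditions, which are needed for the limit law anyway, already imply correct selection. Those of the relevant variables say that the residual is nearly orthogonal to these variables. Once they are partialled out, the remaining conditions reduce to a scalar inequality
$$at^2+ct^\gamma\le Gt, \tag{1.1}$$
where $t$ is the length of the vector of estimated irrelevant coefficients. With probability tending to one, its only solution is $t=0$. The probabilistic input consists of Markov's inequality, Slutsky's lemma and Lindeberg's central limit theorem.

The closest earlier argument known to us is that of Huang et al. (2009) for the group Bridge. They also avoid shells and use first order conditions. However, their selection step rests on a rate of convergence and on a penalty condition involving the largest eigenvalue of the Gram matrix, which Kock does not impose.

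The other ingredients have precedents too. Partialling out goes back to Frisch and Waugh (1933). Zhao and Yu (2006) and Wainwright (2009) use it for the Lasso, to check a candidate solution that is zero off the true support by construction. Such a check identifies the global minimizer by convexity, which is unavailable here. We apply the projection to the minimizer itself, and the extra term this produces has a favorable sign. The observation that first order conditions keep nonzero Bridge coefficients away from zero appears in Chen et al. (2010). Our treatment of (1.1) is a crude form of the scalar thresholding rule of Knight and Fu (2000). What we contribute is the combination of these ideas in identity (6.5) below.

Section 2 describes the model. Section 3 states the results for the Bridge estimator, and Section 4 treats the Marginal Bridge estimator. Section 5 concludes, and all proofs are in Section 6.

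## 2. Setup and assumptions

The model is
$$\tilde y_{it}=\tilde x_{it}'\beta_0+c_i+\tilde\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T_N, \tag{2.1}$$
where $\beta_0\in\mathbb R^{p}$ and $c_i$ is an unobserved individual effect. Let $\tilde Y_i,\tilde X_i,\tilde\epsilon_i$ collect the periods of individual $i$, and let $\iota$ be a vector of ones. Limits are taken as $N\to\infty$. The dimensions, the coefficients, the penalty level and the law of the data may depend on $N$, and we usually drop this index.

**2.1. Fixed Effects.** The assumptions are:

(FE1) For each $N$, the triples $(\tilde X_i,c_i,\tilde\epsilon_i)$, $i\le N$, are i.i.d.

(FE2) The entries of $\tilde X_i$ and $\tilde\epsilon_i$ have finite fourth moments.

(FE3) $E(\tilde\epsilon_i\mid\tilde X_i,c_i)=0$ and $E(\tilde\epsilon_i\tilde\epsilon_i'\mid\tilde X_i,c_i)=\sigma^2I$ for a constant $\sigma>0$.

Let $D$ be the $(T_N-1)\times T_N$ first difference matrix and put $Q=(DD')^{-1/2}D$. Then $Q\iota=0$ and $QQ'=I$.

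**2.2. Random Effects.** In addition to (FE1)–(FE3), assume:

(RE4) $E(c_i\mid\tilde X_i)=0$ and $E(c_i^2\mid\tilde X_i)=\sigma_c^2<\infty$, with $\sigma$ and $\sigma_c$ known.

Given $\tilde X_i$, the vector $c_i\iota+\tilde\epsilon_i$ has mean zero and covariance $\Omega=\sigma^2I+\sigma_c^2\iota\iota'$. In this setting put $Q=\sigma\Omega^{-1/2}$.

**2.3. The transformed model.** One of the two settings is assumed throughout. Define $Y_i=Q\tilde Y_i$, $X_i=Q\tilde X_i$ and $\epsilon_i=Q(c_i\iota+\tilde\epsilon_i)$. In both settings the pairs $(X_i,\epsilon_i)$ are i.i.d., with $E(\epsilon_i\mid X_i)=0$ and $E(\epsilon_i\epsilon_i'\mid X_i)=\sigma^2I$.

Let $T$ be the number of rows of $Q$ and let $n=NT$. Stacking the individuals and using their independence gives
$$y=X\beta_0+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E(\epsilon\epsilon'\mid X)=\sigma^2I_n. \tag{2.2}$$
Write $\|\cdot\|$ for the Euclidean norm and $\|A\|_F^2=\operatorname{tr}(A'A)$. By (2.2), every matrix $A$ that is a function of $X$ satisfies
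$$E\|A\epsilon\|^2=\sigma^2E\|A\|_F^2. \tag{2.3}$$

## 3. The Bridge estimator

For $\gamma>0$ and a nonrandom $\lambda=\lambda_N>0$, the Bridge estimator $\hat\beta$ is any measurable global minimizer of
$$L(\beta)=\|y-X\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|^\gamma. \tag{3.1}$$

Order the variables so that the first $k$ entries of $\beta_0$ are nonzero and the other $m=p-k$ are zero. Partition $X=(W,Z)$, $\beta_0=(\beta_{0W}',0')'$ and $\hat\beta=(\hat\beta_W',\hat\beta_Z')'$ accordingly. Let $x_j$ be column $j$ of $X$, and let $W_i=(w_{itl})$ be the block of $W$ belonging to individual $i$.

Put $\Sigma_W=W'W/n$, and let $\rho_1$ and $\rho_2$ be the smallest and largest eigenvalues of $X'X/n$. The oracle least squares estimator is $\hat\beta^{\,o}=(W'W)^{-1}W'y$. The conditions below are those of Kock (2013).

(A1) $\sup_N E\|X\|_F^2/(np)<\infty$.

(A2) The eigenvalues of $\Sigma_W$ lie almost surely in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.

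(A3) $\lambda(k/n)^{1/2}\to0$.

(A4) $\lambda\rho_1^{2-\gamma}n^{-\gamma/2}p^{\gamma/2-1}\to\infty$ almost surely.

(A5) $b_0\le|\beta_{0j}|\le b_1$ for all $j\le k$, where $0<b_0<b_1<\infty$ are constants.

(A6) $(p+\lambda k)/(n\rho_1)\to0$ almost surely.

As in that paper, (A6) presupposes $\rho_1>0$. Kock also assumes (A7), that $\rho_1\rho_2^{1/2}p^{-1/2}=O_p(1)$. We do not use it, and it follows from (A1) in any case: with $\kappa=\|X\|_F^2/(np)=O_p(1)$, one has $\rho_1\le\kappa$ and $\rho_2\le p\kappa$.

The first result is Kock's Theorem 1. The oracle theorem uses only the consistency in part (i). Part (ii) is included because it too can be proved in a few lines.

**Theorem 1.** *Let $\gamma>0$, $h=\rho_1^{-1}(p/n)^{1/2}$ and $h'=[(p+\lambda k)/(n\rho_1)]^{1/2}$.*

*(i) Under (A5) and (A6), $\|\hat\beta-\beta_0\|=O_p(h')=o_p(1)$.*

*(ii) If (A1) and (A3) hold as well, then $\|\hat\beta-\beta_0\|=O_p(\min(h,h'))$.*

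For the main theorem, let $\Gamma=E(W_1'W_1/T)$. Given $\alpha\in\mathbb R^k$, define
$$U_{iN}=T^{-1/2}\alpha'\Gamma^{-1}W_i'\epsilon_i,\qquad s_N=(\sigma^2\alpha'\Sigma_W^{-1}\alpha)^{1/2}.$$

**Theorem 2.** *Let $0<\gamma<1$ and assume (A1)–(A6).*

*(i) $P(\hat\beta_Z=0)\to1$ and $n^{1/2}\|\hat\beta_W-\hat\beta^{\,o}\|=o_p(1)$.*

*(ii) Let $k$ and $\alpha\ne0$ be fixed. Suppose that $\{U_{1N}^2\}_{N\ge1}$ is uniformly integrable and that*
$$N^{-1}\max_{t\le T}\operatorname{Var}(w_{1tj}w_{1tl})\to0\qquad\text{for all }j,l\le k. \tag{3.2}$$
*Then*
$$n^{1/2}s_N^{-1}\alpha'(\hat\beta_W-\beta_{0W})\xrightarrow{d}N(0,1).$$

This contains Kock's Theorem 2. His further hypothesis that $\Gamma$ converges is not needed. In part (i), both $k$ and $p$ may grow.

The new argument also settles a point of uniformity. In Kock's Lemma 3, the change in the sum of squares is bounded below by a negative quantity that does not shrink with the rescaled irrelevant coefficients, whereas the penalty does shrink. As written, that comparison covers each fixed nonzero value of these coefficients, but not values approaching zero. The right side of (1.1) is proportional to $t$, so small and large values are excluded together.

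## 4. The Marginal Bridge estimator

When $p>n$, the design is singular and (A6) fails. For this case Huang et al. (2008) introduced the Marginal Bridge estimator $\tilde\beta$, whose $j$th entry minimizes
$$\|y-x_jt\|^2+\lambda|t|^\gamma\qquad\text{over }t\in\mathbb R. \tag{4.1}$$

In this section (2.2) is taken to hold with standardized columns, $\|x_j\|^2=n$, and with $\epsilon\sim N(0,\sigma^2I_n)$ independent of $X$. These are the properties used in Kock's proof. Under fixed effects, the condition on $\epsilon$ holds if the idiosyncratic errors are Gaussian and independent of $(\tilde X_i,c_i)$. Under random effects, it holds if $c_i$ is also Gaussian and independent of $\tilde X_i$.

Put $\xi_j=x_j'W\beta_{0W}/n$ and $\omega=(\lambda n^{-\gamma/2})^{1/(2-\gamma)}$, and assume:

(B1) $P(\min_{j\le k}|\xi_j|>\xi_0)\to1$ for a constant $\xi_0>0$.

(B2) $\lambda/n\to0$.

(B3) $k/\omega\to0$.

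(B4) $\log(2p)/\omega^2\to0$.

(B5) $\max_{j\le k<l}|x_j'x_l|/n^{1/2}=O_p(1)$.

(B6) $\max_{j\le k}|\beta_{0j}|\le b_1$ for a constant $b_1$.

Apart from (B4), these are Kock's conditions, with the partial orthogonality condition (B5) in the two-sided form used in his proof. His (B4) requires $m/\omega^q\to0$ for some $q\ge1$. Together with (B3), this gives $\omega\to\infty$ and $p=o(\omega^q)$, so it implies ours. The logarithmic form corresponds to the condition of Huang et al. (2008) for fixed covariates.

**Theorem 3.** *Let $0<\gamma<1$. In the standardized Gaussian model above, under (B1)–(B6),*
$$P\big(\{j:\tilde\beta_j\ne0\}=\{1,\dots,k\}\big)\to1.$$

## 5. Conclusions

Under (A1)–(A6) and $0<\gamma<1$, correct selection by the Bridge estimator follows from consistency and the first order conditions. One bound, on the projection of the residual onto the relevant variables, serves both to eliminate the irrelevant variables and to make the penalty bias negligible. The panel structure enters only through (2.2) and through the central limit theorem for oracle least squares, which is where $k$ is held fixed and the extra conditions of Theorem 2(ii) are used.

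## 6. Appendix

**Lemma 1.** *Let $0<\gamma<1$ and $a,c,t>0$. If $at^2+ct^\gamma\le Gt$, then $a^{1-\gamma}c\le G^{2-\gamma}$.*

*Proof.* We have $at\le G$ and $ct^{\gamma-1}\le G$. Raise the first inequality to the power $1-\gamma$ and multiply by the second. □

***Proof of Theorem 1.*** (i) Put $u=\hat\beta-\beta_0$. Expanding $L(\hat\beta)\le L(\beta_0)$ and dropping the penalty on $\hat\beta_Z$ gives
$$\|Xu\|^2\le2\epsilon'Xu+\lambda\sum_{j\le k}\big(|\beta_{0j}|^\gamma-|\hat\beta_j|^\gamma\big). \tag{6.1}$$
We argue as in Huang et al. (2008). Let $\Pi$ be the orthogonal projection onto the column space of $X$. Then
$$2\epsilon'Xu=2(\Pi\epsilon)'Xu\le2\|\Pi\epsilon\|^2+\tfrac12\|Xu\|^2,$$
and the sum in (6.1) is at most $kb_1^\gamma$. Hence
$$n\rho_1\|u\|^2\le\|Xu\|^2\le4\|\Pi\epsilon\|^2+2\lambda kb_1^\gamma .$$
By (2.3), $E\|\Pi\epsilon\|^2\le\sigma^2p$. Markov's inequality and (A6) give (i).

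(ii) Following an idea of Huang et al. (2009), we bound the penalty difference globally. For all $s\ge0$,
$$1-s^\gamma\le\max(1,\gamma)\,|1-s|.$$
This is trivial for $s\ge1$. For $s<1$ it follows from $s^\gamma\ge s$ if $\gamma\le1$, and from Bernoulli's inequality if $\gamma>1$.

Take $s=|\hat\beta_j|/|\beta_{0j}|$. By (A5), the $j$th summand in (6.1) is at most $C|u_j|$, where $C=\max(1,\gamma)\max(b_0^{\gamma-1},b_1^{\gamma-1})$. The Cauchy–Schwarz inequality then gives
$$n\rho_1\|u\|\le2\|X'\epsilon\|+C\lambda k^{1/2}.$$
The right side is $O_p((np)^{1/2})$ by (2.3), (A1) and (A3). Thus $\|u\|=O_p(h)$, which together with (i) proves (ii). □

***Proof of Theorem 2.*** (i) Let $H=W(W'W)^{-1}W'$ and $M=I-H$. Write $e=y-X\hat\beta$, $v=\hat\beta_Z$ and $\mu=\gamma\lambda/2$. The function $L$ is differentiable in each nonzero coordinate, so
$$x_j'e=\mu\,\operatorname{sign}(\hat\beta_j)|\hat\beta_j|^{\gamma-1}\qquad\text{whenever }\hat\beta_j\ne0. \tag{6.2}$$

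*The relevant variables.* By Theorem 1(i) and (A5), $\min_{j\le k}|\hat\beta_j|\ge b_0/2$ with probability tending to one. On this event, (A2) and (6.2) give
$$\|He\|^2\le\frac{\|W'e\|^2}{n\tau_1}\le\frac{\mu^2k\,(b_0/2)^{2\gamma-2}}{n\tau_1}.$$
By (A3), therefore,
$$\|He\|=o_p(1). \tag{6.3}$$

Define $g=Z'(M\epsilon+He)$. By (2.3), $E\|Z'M\epsilon\|^2=\sigma^2E\|MZ\|_F^2\le\sigma^2E\|X\|_F^2$. So (A1) and (6.3) yield
$$\|g\|\le\|Z'M\epsilon\|+\|X\|_F\|He\|=O_p\big((np)^{1/2}\big). \tag{6.4}$$

*The irrelevant variables.* Multiplying (6.2) by $\hat\beta_j$ and summing over the nonzero coordinates with $j>k$ gives $v'Z'e=\mu\sum_j|v_j|^\gamma$. Since $MW=0$, we have $Me=M\epsilon-MZv$, and hence $Z'e=g-Z'MZv$. Therefore
$$\|MZv\|^2+\mu\sum_j|v_j|^\gamma=v'g. \tag{6.5}$$

Suppose that $t=\|v\|>0$. The vector $MZv$ equals $Wd+Zv$ for some $d\in\mathbb R^k$, so $\|MZv\|^2\ge n\rho_1(\|d\|^2+t^2)\ge n\rho_1t^2$. Since $|v_j|\le t$, we also have $\sum_j|v_j|^\gamma\ge t^{\gamma-2}\sum_jv_j^2=t^\gamma$. Thus (6.5) implies
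$$n\rho_1t^2+\mu t^\gamma\le\|g\|\,t,$$
and Lemma 1 gives $\mu(n\rho_1)^{1-\gamma}\le\|g\|^{2-\gamma}$. Multiplying by $(2/\gamma)\rho_1(np)^{\gamma/2-1}$, we see that $v\neq0$ implies
$$\lambda\rho_1^{2-\gamma}n^{-\gamma/2}p^{\gamma/2-1}\le\frac{2\rho_1}{\gamma}\left(\frac{\|g\|}{(np)^{1/2}}\right)^{2-\gamma}.$$
The left side tends to infinity by (A4). The right side is $O_p(1)$ by (6.4) and (A1), because $\rho_1\le\|X\|_F^2/(np)$. Hence $P(v\ne0)\to0$.

Finally, when $v=0$ we have $He=W(\hat\beta^{\,o}-\hat\beta_W)$, and so $n\tau_1\|\hat\beta_W-\hat\beta^{\,o}\|^2\le\|He\|^2$. The second assertion of (i) now follows from (6.3).

(ii) By (i), it remains to treat least squares. Each entry of $\Sigma_W$ is an average of $N$ i.i.d. time averages. The variance of a time average is at most the largest variance of its terms, by the triangle inequality in $L^2$. Since $E\Sigma_W=\Gamma$, condition (3.2) gives $\Sigma_W-\Gamma=o_p(1)$. Taking expectations in (A2) shows that the eigenvalues of $\Gamma$ also lie in $[\tau_1,\tau_2]$. Therefore
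$$\Sigma_W^{-1}-\Gamma^{-1}=\Sigma_W^{-1}(\Gamma-\Sigma_W)\Gamma^{-1}=o_p(1). \tag{6.6}$$

By (2.3) and (A2), $E\|n^{-1/2}W'\epsilon\|^2\le\sigma^2k\tau_2$. Combining this with (i) and (6.6) gives
$$n^{1/2}\alpha'(\hat\beta_W-\beta_{0W})=n^{-1/2}\alpha'\Sigma_W^{-1}W'\epsilon+o_p(1)=N^{-1/2}\sum_{i=1}^NU_{iN}+o_p(1). \tag{6.7}$$

For each $N$, the $U_{iN}$ are i.i.d. with mean zero and variance
$$\nu_N^2=\sigma^2\alpha'\Gamma^{-1}\alpha\ge\sigma^2\|\alpha\|^2/\tau_2>0.$$
This lower bound and uniform integrability imply that, for every $\eta>0$,
$$\nu_N^{-2}\,E\big[U_{1N}^2\,\mathbf 1\{|U_{1N}|>\eta\nu_NN^{1/2}\}\big]\to0.$$
For a centered array with i.i.d. entries in each row, Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) states that this condition implies $\nu_N^{-1}N^{-1/2}\sum_iU_{iN}\xrightarrow{d}N(0,1)$.

By (6.6) and the lower bound on $\nu_N$, we have $s_N/\nu_N\to1$ in probability. Dividing (6.7) by $s_N$ and applying Slutsky's lemma completes the proof. □

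***Proof of Theorem 3.*** Put $z_j=x_j'y/n^{1/2}$. Up to an additive constant, (4.1) equals
$$f_j(t)=nt^2-2n^{1/2}z_jt+\lambda|t|^\gamma .$$
If $\tilde\beta_j\ne0$, then $f_j(\tilde\beta_j)\le f_j(0)=0$, and Lemma 1 with $t=|\tilde\beta_j|$ gives $\lambda n^{1-\gamma}\le(2n^{1/2}|z_j|)^{2-\gamma}$. If $\tilde\beta_j=0$, then $0\le f_j(\pm\omega n^{-1/2})=2\omega^2\mp2\omega z_j$. Thus
$$\tilde\beta_j\ne0\ \Rightarrow\ |z_j|\ge\omega/2,\qquad\qquad\tilde\beta_j=0\ \Rightarrow\ |z_j|\le\omega. \tag{6.8}$$

Given $X$, each $z_j-n^{1/2}\xi_j=x_j'\epsilon/n^{1/2}$ is $N(0,\sigma^2)$. The Gaussian tail bound and (B4) give
$$P\Big(\max_{j\le p}|z_j-n^{1/2}\xi_j|>\omega/4\Big)\le2p\exp\big(-\omega^2/(32\sigma^2)\big)\to0.$$

By (B5), (B6) and (B3),
$$\max_{l>k}n^{1/2}|\xi_l|\le kb_1\max_{j\le k<l}|x_j'x_l|/n^{1/2}=o_p(\omega).$$
By (B2), $\omega/n^{1/2}=(\lambda/n)^{1/(2-\gamma)}\to0$. So (B1) gives $\min_{j\le k}n^{1/2}|\xi_j|>2\omega$ with probability tending to one.

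It follows that, with probability tending to one, $|z_l|<\omega/2$ for all $l>k$ and $|z_j|>\omega$ for all $j\le k$. The theorem follows from (6.8). □
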